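\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimax Dynamic Regret of Online Federated Learning with Unrestricted Clients and Limited Data Retention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a convex Lipschitz loss changes $L$ times in $T$ rounds, with cumulative drift $\Delta$. A centralized learner that sees each dataset has dynamic regret $O(1+\min\{L,\Delta\})$. For Federated Learning (FL), Ganguly and Aggarwal give the much larger bound $\tilde O(\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}+\sqrt T\})$, using one gradient step per round. We prove that in high dimension no federated protocol can improve this rate. This holds for as few as two clients, even if they know their current losses exactly, have unlimited computation, and send and store exponentially many bits. In particular, moving data between clients raises the number of rounds needed to minimize a \emph{fixed} global loss from $\Theta(1/\epsilon)$ to $\Theta(1/\epsilon^2)$. The rate does improve when clients may keep each dataset for $W$ rounds. We determine the minimax dynamic regret up to one logarithmic factor for every retention period, communication frequency, smoothness and heterogeneity. A multi-scale algorithm attains it without knowing the drift, the smoothness or the heterogeneity.
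\end{abstract}

\section{Introduction}

In Federated Learning (FL), clients keep their data and a server trains a common model by exchanging messages with them \cite{mcmahan}. Communication is usually the scarce resource, so most FL methods spend local computation to save rounds. For fixed datasets this provably works. Subgradient descent needs order $1/\epsilon^2$ rounds to minimize a convex Lipschitz loss, while methods that solve local subproblems need only order $1/\epsilon$ \cite{scaman,lan}.

Deployed systems face \emph{concept drift}: their datasets change from round to round. Ganguly and Aggarwal \cite{source} measure drift on the global loss, through the number of changes $L$ and their cumulative size $\Delta$. They give a prior-free method with \emph{dynamic regret}
\begin{equation}\label{eq:source}
\tilde O\big(\min\{\sqrt{LT},\ \Delta^{1/3}T^{2/3}+\sqrt T\}\big).
\end{equation}
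They stress that a federation, unlike a centralized learner, never has the whole new dataset in one place. The possible cost of this is large, because a centralized learner can deploy the previous minimizer and incur regret $O(1+\min\{L,\Delta\})$. Their clients, however, compute only one gradient per round. Is the gap a cost of federation itself, or of this choice of algorithm?

We show that it is a cost of federation whenever clients must discard old data. Let $W$ be the number of rounds for which a dataset may be kept, and write $L'=L+1$. With one exchange per round and in high dimension, the minimax regret over all protocols is, up to a factor $\log T$,
\begin{equation}\label{eq:explicit}
\min\Big\{L'+\sqrt{L'T/W},\quad 1+\sqrt{T/W}+\sqrt{\Delta T}+\Delta^{1/3}T^{2/3}W^{-1/3}\Big\}.
\end{equation}
For $W=1$ this is the rate \eqref{eq:source}, and our bounds then match up to constants. Table~\ref{tab} compares the results.

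\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Setting & Guarantee & Lower bound covers\\ \hline
\cite{besbes} & Centralized, noisy gradient & $\Theta(\Delta^{1/3}T^{2/3})$, for $1\le\Delta\le T$ & noisy feedback\\
\cite{campolongo} & Centralized, full loss & $O(1+\Delta)$ & --\\
\cite{arjevani,scaman} & Distributed, fixed local losses & $\Theta(1/\epsilon)$ rounds & span-type algorithms\\
\cite{source} & Federated, global drift, $W=1$ & upper bound \eqref{eq:source} & --\\ \hline
This work & Federated, global drift, $W=1$ & $\Theta(\min\{\sqrt{L'T},\Delta^{1/3}T^{2/3}+\sqrt T\})$ & all protocols\\
This work & Federated, global drift, any $W$ & \eqref{eq:explicit}, up to $\log T$ & all protocols\\
This work & Federated, fixed global loss & $\Theta(1/\epsilon+1/(W\epsilon^2))$ rounds & all protocols\\ \hline
\end{tabular}
\caption{Dynamic regret and round complexity for convex Lipschitz losses. Protocols are as in Definition~\ref{def:protocol}.}
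\label{tab}
\end{table}

The main new ingredient is a single Lipschitz convex function that can be split between two clients in many ways. To see what is needed, consider a chain of links $\max\{x_{j-1}-x_j,0\}$, $j\le\ell$, whose directions must be discovered in order. Give each of two clients every link but one, and move the two missing links forward in each round. The sum stays fixed, and neither client can work ahead. But the chain has Lipschitz constant of order $\sqrt\ell$, and rescaling it gives back only the $1/\epsilon$ bound. Nemirovski's function \cite{nemirovski} has the right Lipschitz constant, but its only convex summands are multiples of itself plus affine terms.

We give the links random weights, take a maximum over the paths of a tree, and average over the weights. Conditioning on one random sign removes prescribed links and gives an exact split. A maximal inequality shows that averaging keeps the Lipschitz constant bounded, however deep the tree is. The tree also prevents a client from recognizing the correct continuation beyond a missing link. Our contributions are as follows.
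\begin{enumerate}
\item We prove a lower bound for a constant global loss with changing local losses (Theorem~\ref{thm:block}). It uses no sampling noise, oracle model or span condition.
\item We give a prior-free multi-scale protocol that matches it, and thereby determine the minimax dynamic regret (Theorems~\ref{thm:upper} and~\ref{thm:minimax}). For large $W$ the protocol improves \eqref{eq:source} polynomially.
\item We separate global from local drift (Theorem~\ref{thm:local}). Bounding the drift of the individual clients is worth as much as unlimited retention.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} defines the model. Section~\ref{sec:alg} describes the protocol. Section~\ref{sec:main} presents the construction and the results, which are proved in the appendices.

\section{Related Work on Online and Distributed Convex Optimization}\label{sec:related}

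Dynamic regret has been bounded in terms of the comparator's path length \cite{zinkevich}, the variation of the losses \cite{besbes}, and combinations of these \cite{jadbabaie}. The $\Delta^{1/3}T^{2/3}$ lower bound of Besbes, Gur and Zeevi \cite{besbes} comes from noisy feedback and disappears when the whole loss is observed \cite{campolongo}. It therefore says nothing about clients that know their losses. Work on online FL has also studied when collaboration reduces regret \cite{patel,fedsea} and how to choose data windows for individual clients \cite{dorn}. The closest paper is \cite{source}, whose drift measures we use. Our proofs do not rely on its results.

For fixed local losses, Arjevani and Shamir \cite{arjevani} prove an $\Omega(1/\epsilon)$ lower bound on rounds under a span-type restriction, and primal-dual methods match it \cite{scaman,lan}. Later lower bounds treat heterogeneous and stochastic problems in oracle models \cite{woodworth,novoselov}. Kovalev et al.\ \cite{kovalev} show that a changing \emph{network} removes acceleration in the network's condition number. In our problem the network is fixed and the division of the loss changes. We know of no earlier $\Omega(1/\epsilon^2)$ bound on rounds for a fixed convex global loss with full participation and unrestricted local computation.

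Several tools are borrowed. Lemma~\ref{lem:pointer} is a version of the lower bound of Viola and Wigderson \cite{viola} for one-way multiparty pointer jumping. Its proof follows their idea of running many copies that share a message, and we include it because we need polynomial dependence on the depth. Round lower bounds from communication complexity were applied to low-dimensional linear programming in \cite{assadi}. Encoding discrete data in a maximum over nearly orthogonal directions appears in \cite{feldman}, and Lemma~\ref{lem:tree} uses heavy paths \cite{sleator}. Our upper bound combines consensus ADMM \cite{boyd,he}, accelerated gradient descent \cite{tseng} and dyadic time scales \cite{daniely,wei,source}.

\section{Problem Formulation}\label{sec:problem}

There are $N\ge2$ clients and $T\ge3$ rounds. Models lie in the Euclidean unit ball $\X\subset\mathbb R^d$. In round $t$ the server deploys $x^{(t)}\in\X$. Client $n$ then acquires a dataset, which we identify with its loss $F_n^{(t)}:\X\to\mathbb R$. All losses are fixed in advance. The global loss and the dynamic regret are
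\[
F^{(t)}=\frac1N\sum_{n=1}^N F_n^{(t)},\qquad
\Reg=\sum_{t=1}^T\Big[F^{(t)}(x^{(t)})-\min_{\X}F^{(t)}\Big].
\]
We write $\|\cdot\|_\infty$ for the supremum norm on $\X$, and $c,C$ for positive absolute constants.

\begin{assumption}[Convexity, smoothness and heterogeneity]\label{ass}
Each $F_n^{(t)}$ is convex and $1$-Lipschitz, with a $\beta$-Lipschitz gradient. Each difference $F_n^{(t)}-F^{(t)}$ is $\zeta$-Lipschitz. Here $\zeta\in(0,2]$ and $\beta\in(0,\infty]$, where $\beta=\infty$ allows nondifferentiable losses.
\end{assumption}

The choice $\beta=\infty$, $\zeta=2$ gives all convex $1$-Lipschitz losses. This is the class of \cite{source}, posed on a bounded domain.

\begin{definition}[Concept drift]
Let $\Delta_t=\|F^{(t)}-F^{(t-1)}\|_\infty$ for $t\ge2$, and $\Delta_t=0$ for $t\le1$. For an integer $0\le L<T$ and a real $\Delta\ge0$, an instance has \emph{global drift} $(L,\Delta)$ if at most $L$ of the $\Delta_t$ are nonzero and $\sum_t\Delta_t\le\Delta$. It has \emph{local drift} $(L,\Delta)$ if the same holds for $\Delta_t^{\rm loc}=\frac1N\sum_n\|F_n^{(t)}-F_n^{(t-1)}\|_\infty$.
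\end{definition}

\begin{definition}[$(R,W,B)$-protocol]\label{def:protocol}
Let $R,W,B$ be positive integers. After the datasets of round $t$ arrive, there are $R$ exchanges. In an exchange the server sends arbitrary messages to the clients. The clients then simultaneously compute their replies and new memory states. The reply and state of one client form a string of $B$ bits. This string may be any function of the server's message, the client's previous state, shared randomness, and the retained losses $F_n^{(\tau)}$, $t-W<\tau\le t$. The server has unlimited memory and computation.
\end{definition}

For example, finite-precision implementations of \emph{FedAvg}, proximal methods and control-variate methods on the current data have $W=1$, whatever the number of local steps. Some bound $B$ is needed, since otherwise a client could upload or memorize its dataset.

\begin{definition}[Rate functions]
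For $m\in\{1,\dots,T\}$ let
\begin{align*}
\rho_W(m)&=\min\Big\{\frac{\beta}{R^2m^2},\ \frac{\zeta}{R\sqrt{m\min\{m,W\}}}\Big\},\\
\Psi_W(m)&=\min\big\{T\rho_W(m),\ (L+1)\,m\rho_W(m),\ m\rho_W(m)+m\Delta\big\},
\end{align*}
and let $\mathcal R_W=1+\min\{L,\Delta\}+\max_{m}\Psi_W(m)$.
\end{definition}

We will see that $\rho_W(m)$ is the best error attainable after $m$ rounds with a constant global loss. The quantity $\Psi_W(m)$ is the regret from repeating such a block as often as $T$, $L$ and $\Delta$ allow.

\section{Algorithmic Framework}\label{sec:alg}

Let $\mathcal M$ be the set of powers of two in $[1,T]$, and $\mathcal H$ the set of powers of two in $[1/(4T),4RT^2]$. Every vector sent by a client lies in the unit ball. It is rounded to a fixed $\nu$-net of the ball, where $\nu=1/(25RT^3)$.

There are two base algorithms, each run on a window of $m\in\mathcal M$ rounds. Algorithm~\ref{alg:admm} freezes the local losses for about as long as they may be kept. When it moves to new data, it keeps the model and resets the dual variables, which belong to the old division of the loss. Algorithm~\ref{alg:agd} uses only gradients of the current global loss.

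\begin{algorithm}[h]
\caption{Snapshot ADMM}\label{alg:admm}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a window of $m$ rounds and $\eta\in\mathcal H$.
\STATE Set $z=0$. Divide the window into epochs of $w=\min\{m,2^{\lfloor\log_2W\rfloor}\}$ rounds.
\FOR{each epoch}
\STATE Let $G_n$ be the loss of client $n$ in the first round of the epoch. Set all $\lambda_n=0$.
\FOR{each of the $Rw$ exchanges}
\STATE Client $n$ returns $x_n$, the rounded minimizer of $G_n(x)+\ip{\lambda_n}{x}+\frac1{2\eta}\|x-z\|^2$ over $\X$.
\STATE The server sets $z\leftarrow\frac1N\sum_nx_n$, and then $\lambda_n\leftarrow\lambda_n+(x_n-z)/\eta$.
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} the average of the $Rm$ computed values of $z$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Accelerated Gradient Descent}\label{alg:agd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a window of $m$ rounds and $\hat\beta\in\mathcal H$. Set $x=z=0$.
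\FOR{exchanges $i=1,\dots,Rm$}
\STATE Let $\theta=2/(i+1)$. Average the clients' rounded current (sub)gradients at $(1-\theta)x+\theta z$ to get $g$.
\STATE Set $z\leftarrow\mathrm{Proj}_\X\big(z-\frac{i}{2\hat\beta}g\big)$, and then $x\leftarrow(1-\theta)x+\theta z$.
\ENDFOR
\STATE \textbf{Output:} $x$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:master} runs all scales together and chooses among them by their losses. Its clients keep no state, and it uses $B=O(d\log^3(RT))$ bits. It does not know $L$, $\Delta$, $\beta$ or $\zeta$.

\begin{algorithm}[h]
\caption{Multi-Scale Selection}\label{alg:master}
\begin{algorithmic}[1]
\STATE For each $m\in\mathcal M$ and each parameter in $\mathcal H$, run both base algorithms on the windows $(0,m],(m,2m],\dots$
\STATE Deploy $x^{(1)}=0$.
\FOR{$t=1,\dots,T-1$}
\STATE The candidate of a run is its last output from before round $t$, or $0$ if there is none.
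\STATE For each candidate $y$, client $n$ reports $F_n^{(t)}(y)-F_n^{(t)}(0)$ to accuracy $1/T$.
\STATE Deploy as $x^{(t+1)}$ the candidate with the smallest average report.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

We first analyze the protocol. We then construct the hard losses, bound the error on one block from below, and combine the two sides. Assumption~\ref{ass} is in force throughout.

\subsection{Guarantees for the Base Algorithms}

For a window $I=[t_1,t_2]$ of $m$ rounds, put $\Delta_I=\sum_{\tau=t_1+1}^{t_2}\Delta_\tau$.

\begin{lemma}[Snapshot ADMM]\label{lem:admm}
The output $y$ of Algorithm~\ref{alg:admm} on $I$ satisfies
\[
F^{(t_2)}(y)-\min_\X F^{(t_2)}\le\frac{\eta\zeta^2}{2Rw}+\frac1{2\eta Rm}+2\Delta_I+\frac1T .
\]
\end{lemma}

\begin{lemma}[Accelerated gradient descent]\label{lem:agd}
If $\hat\beta\ge\beta$, the output $y$ of Algorithm~\ref{alg:agd} on $I$ satisfies
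\[
F^{(t_2)}(y)-\min_\X F^{(t_2)}\le\frac{2\hat\beta}{R^2m^2}+2\Delta_I+\frac1T .
\]
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix~\ref{app:base}.
\end{proof}

\subsection{Analysis of the Multi-Scale Protocol}

Let $V_t(m)=\sum_{\tau=t-2m+1}^t\Delta_\tau$.

\begin{lemma}[Error in each round]\label{lem:round}
For all $m\in\mathcal M$ and $t\ge m+2$, Algorithm~\ref{alg:master} satisfies
\[
F^{(t)}(x^{(t)})-\min_\X F^{(t)}\le4\rho_W(m)+2V_t(m)+7/T .
\]
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
On every instance with global drift $(L,\Delta)$, Algorithm~\ref{alg:master} has
\[
\Reg\le 11+4\min\{L,\Delta\}+60\sum_{m\in\mathcal M}\Psi_W(m)\le C\,\mathcal R_W\log T .
\]
\end{theorem}
\begin{proof}
Both statements are proved in Appendix~\ref{app:upper}.
\end{proof}

\subsection{A Convex Function with Many Hard Splits}\label{sec:construction}

Fix an even depth $\ell\ge2$, an even stage length $q\le\ell$, and an arity $A\ge2$. Put $h=(\ell+1)^{-1/2}$ and $\mu=h^2/32$.

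\emph{The tree.} The nodes are the strings over $[A]$ of length at most $\ell$. We write $\omega|j$ for the prefix of $\omega$ of length $j$. Reserve $\ell+1$ orthogonal blocks of $d'=\lceil4\ell\mu^{-2}\ln A\rceil$ coordinates. Give each node $u$ of length $j$ a unit vector $e_u$ in block $j$, so that
\[
|\ip{e_u}{e_{u'}}|\le\mu\quad\text{for all }u\ne u'.
\]
Such vectors exist. For normalized random sign vectors, a given pair fails with probability at most $2e^{-d'\mu^2/2}$, and a block has fewer than $A^{2\ell}/2$ pairs. The construction thus fits in any dimension $d\ge C\ell^4\log A$.

\emph{The pointers.} The hidden data are tables $\pi_j:[A]^{j-1}\to[A]$, one for each level $j\in[\ell]$. They determine the \emph{true leaf} $v\in[A]^\ell$ through $v_j=\pi_j(v|(j-1))$.

\emph{The weights.} Level $j$ belongs to \emph{stage} $i=\lceil j/q\rceil$. Let $\sigma_0,\dots,\sigma_{\lceil\ell/q\rceil}$ be independent uniform signs. For level $j$ in stage $i$, set
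\[
\xi_j=\big(1+(-1)^j\sigma_{i-1}\big)\big(1+(-1)^j\sigma_i\big).
\]
Thus $\xi_j\in\{0,4\}$ and $\E\xi_j=1$. Also put $\xi_0=1$ and $\xi_{\ell+1}=0$. A leaf $\omega$ \emph{disobeys} if some level $j\in[\ell]$ has $\xi_j\ne0$ and $\omega_j\ne\pi_j(\omega|(j-1))$.

\emph{The losses.} Define
\begin{align*}
g_{\sigma,\omega}&=\sum_{j=0}^{\ell}(\xi_{j+1}-\xi_j)\,e_{\omega|j},\\
\varphi_\sigma(x)&=\max_{\omega\in[A]^\ell}\big\{\ip{g_{\sigma,\omega}}{x}-4h\cdot\mathbf 1[\omega\text{ disobeys}]\big\},\\
f_\sigma(x)&=\min_{y\in\mathbb R^d}\big\{\varphi_\sigma(x+y)+32\|y\|^2/h^3\big\},\\
\Phi&=\E_\sigma f_\sigma,\qquad \Phi_i^{\pm}=\E_\sigma[f_\sigma\mid\sigma_i=\pm1].
\end{align*}
A single $f_\sigma$ can have Lipschitz constant of order $\sqrt\ell$. The next inequality, which does not depend on the size of the tree, shows that the averages behave much better.

\begin{lemma}[Maximal inequality on a tree]\label{lem:tree}
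Give each node $u$ of a finite rooted tree a real weight $a_u$ and a random sign $s_u$. Suppose that, along each root-to-leaf path, the signs at nodes of nonzero weight are independent and uniform. Then, with the maximum taken over these paths,
\[
\E\max_{P}\Big|\sum_{u\in P}s_ua_u\Big|\le12\Big(\sum_ua_u^2\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Properties of the construction]\label{lem:prop}
For all tables and every stage $i$:
\begin{enumerate}
\item[(a)] $\frac12(\Phi_i^++\Phi_i^-)=\Phi$.
\item[(b)] The functions $\Phi_i^\pm$ are convex and $220\sqrt q$-Lipschitz, with $64h^{-3}$-Lipschitz gradients.
\item[(c)] Let level $j$ lie in stage $i$ or $i+1$. If $j$ is odd, $\Phi_i^+$ does not depend on $\pi_j$. If $j$ is even, $\Phi_i^-$ does not depend on $\pi_j$.
\item[(d)] If $\ip{e_v}{x}\le h/4$, then $\Phi(x)-\min_\X\Phi\ge h/2$.
\item[(e)] Replacing the tables changes each of $\Phi$ and $\Phi_i^\pm$ by at most $4h$ at every point.
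\end{enumerate}
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix~\ref{app:construction}.
\end{proof}

\textbf{Interpretation of Lemma~\ref{lem:prop}.} By (a), passing from one stage to the next causes no global drift. By (c), it changes which pointers each client is missing. By (d), a good model must point to the true leaf. By (e), a new hard instance costs only as much drift as the error it forces in a single round, up to a constant.

\subsection{Lower Bound for a Single Block}

\begin{lemma}[Pointer jumping, after \cite{viola}]\label{lem:pointer}
Let the tables be independent and uniform. For $j\in[\ell]$, let $M_j\in\{0,1\}^b$ be a function of $M_1,\dots,M_{j-1}$ and of all tables other than $\pi_j$. Let $Q\subseteq[A]$ be a function of all the messages and of $\pi_1,\dots,\pi_{\ell-1}$, with $|Q|\le k$ for an integer $k\ge1$. Then
\[
\Pr[v_\ell\in Q]\le\ell\Big(\frac kA+\sqrt{\frac{\ell b}{2k}}\Big).
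\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pointer}.
\end{proof}

\begin{theorem}[A constant global loss]\label{thm:block}
Let $m\in[T]$ and $d\ge C(Rm)^4\log(2RmNB)$. There is a random block of local losses for $m$ consecutive rounds, satisfying Assumption~\ref{ass}, with the following properties.
\begin{enumerate}
\item[(a)] The global loss is the same function $F$ throughout the block. Any two realizations of $F$ differ by at most $\rho_W(m)$ in supremum norm. If $W\ge m$, both statements also hold for each local loss.
\item[(b)] Start any $(R,W,B)$-protocol from any history independent of the block. Every model $x\in\X$ computed by the server by the end of the block satisfies
\[
\E\big[F(x)-\min_\X F\big]\ge\rho_W(m)/4400 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

\begin{remark}
For $N=2$, one may regard each sign vector $\sigma$ as a data point. The pooled dataset then never changes during the block, and in stage $i$ it is divided according to the feature $\sigma_i$. In this reading the Lipschitz bound applies to the clients' average losses. If it is required of every data point, as in \cite{source}, regard each local loss as a dataset with one point.
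\end{remark}

\subsection{Minimax Dynamic Regret}

\begin{theorem}[Global drift]\label{thm:minimax}
Let $d\ge C(RT)^4\log(RTNB)$. For every $(R,W,B)$-protocol, even one that knows all parameters, some instance with global drift $(L,\Delta)$ has $\E\,\Reg\ge c\,\mathcal R_W$. If also $B\ge Cd\log^3(RT)$, then
\[
c\,\mathcal R_W\ \le\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\ \E\,\Reg\ \le\ C\,\mathcal R_W\log T .
\]
\end{theorem}

For fixed $R,T,N$ and large $d$, the two conditions allow every $B$ from order $d$ up to $e^{\Omega(d)}$.

\begin{theorem}[Local drift]\label{thm:local}
Under both conditions of Theorem~\ref{thm:minimax}, and for every $W\ge1$, the minimax regret under local drift $(L,\Delta)$ lies between $c\,\mathcal R_T$ and $C\,\mathcal R_T\log T$. Here $\mathcal R_T$ is the rate for retention period $T$.
\end{theorem}

\begin{corollary}[Convex Lipschitz losses]\label{cor:explicit}
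Let $R=1$, $\beta=\infty$ and $\zeta=2$. Then $\mathcal R_W$ equals \eqref{eq:explicit} up to constants. For $W=1$, under both conditions of Theorem~\ref{thm:minimax}, the minimax regret under global drift is
\[
\Theta\big(\min\{\sqrt{(L+1)T},\ \Delta^{1/3}T^{2/3}+\sqrt T\}\big).
\]
\end{corollary}

\begin{corollary}[Rounds for a fixed global loss]\label{cor:rounds}
Let $R=1$ and $\epsilon\le c\min\{\beta,\zeta\}$. Let $d$ be sufficiently large in terms of $\epsilon$ and $N$, and let $d^2\le B\le e^{\sqrt d}$. If the global loss is fixed but the local losses may change, the number of rounds needed to output a model with expected error at most $\epsilon$ is
\[
\Theta\Big(\min\Big\{\sqrt{\frac\beta\epsilon},\ \frac\zeta\epsilon+\frac{\zeta^2}{W\epsilon^2}\Big\}\Big).
\]
\end{corollary}
\begin{proof}
These four statements are proved in Appendix~\ref{app:minimax}.
\end{proof}

\textbf{Interpretation of Theorems~\ref{thm:minimax} and~\ref{thm:local}.} Take convex Lipschitz losses, $R=1$, $L=T-1$ and $1\le\Delta\le T$. A centralized learner has regret of order $\Delta$. A federation has regret $\sqrt{\Delta T}$, up to a logarithm, if the local drift is bounded or if it keeps data for $\sqrt{T/\Delta}$ rounds. If only the global drift is bounded and data are used once, it has regret of order $\Delta^{1/3}T^{2/3}$. In the last case, no local solver, control variate or drift detector can improve the exponents in \eqref{eq:source}.

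\begin{remark}
In \cite{source}, the model $x^{(t)}$ is chosen after the exchange of round $t$. Theorem~\ref{thm:block} covers such models too. Hence the lower bound $c\max_m\Psi_W(m)$ and Corollary~\ref{cor:explicit} also hold under that convention.
\end{remark}

\section{Conclusions}

We have determined the minimax dynamic regret of convex online FL in high dimension, up to a logarithmic factor. A change in how the loss is divided among clients is invisible to global drift measures, yet it can remove the whole benefit of local computation. Retaining data restores that benefit at the rate $\rho_W$.

The lower bound is a worst-case statement. It uses dimension of order $(RT)^4$ times a logarithm, and, necessarily, losses too complex to be described in $B$ bits. The optimal rates in low dimension and for structured losses, such as generalized linear models, are not settled here. Neither is the need for the logarithmic factor outside the constant-factor case of Corollary~\ref{cor:explicit}.

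\appendices

\section{Base Algorithms -- Proofs of Lemmas~\ref{lem:admm} and~\ref{lem:agd}}\label{app:base}

Throughout, let $u$ minimize $F^{(t_2)}$ over $\X$.

\subsection{Proof of Lemma~\ref{lem:admm}}

Consider an epoch of $J=Rw$ exchanges. Write $G=\frac1N\sum_nG_n$ and $\|\lambda\|_N^2=\frac1N\sum_n\|\lambda_n\|^2$. The updates preserve $\sum_n\lambda_n=0$ and $z\in\X$, and they keep $\|\lambda_n\|\le2J/\eta$.

In one exchange, the optimality condition for the exact local minimizer $x$ reads
\[
G_n(x)+\ip{\lambda_n+(x-z)/\eta}{x-u}\le G_n(u).
\]
As a function of $x\in\X$, the left side has Lipschitz constant at most $1+(2J+4)/\eta\le25RT^2$. So the inequality holds for the rounded point $x_n$ with an additive error $1/T$. Denote updated values by $z^+$ and $\lambda^+$. Then
\[
\lambda_n+\frac{x_n-z}\eta=\lambda_n^++\frac{z^+-z}\eta,\qquad x_n-u=\eta(\lambda_n^+-\lambda_n)+(z^+-u).
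\]
Average over $n$. The cross terms vanish because the dual variables sum to zero. Using $\ip{a}{a-a'}\ge\frac12(\|a\|^2-\|a'\|^2)$ twice gives
\begin{equation}\label{eq:step}
\frac1N\sum_nG_n(x_n)-G(u)\le\frac\eta2\big(\|\lambda\|_N^2-\|\lambda^+\|_N^2\big)+\frac{\|z-u\|^2-\|z^+-u\|^2}{2\eta}+\frac1T .
\end{equation}

Let $\bar x_n$ and $\bar z$ be the averages of $x_n$ and $z^+$ over the epoch, and let $\lambda^J$ be the final dual variable. Then $\bar z=\frac1N\sum_n\bar x_n$ and $\bar x_n-\bar z=\eta\lambda_n^J/J$. The functions $G_n-G$ are $\zeta$-Lipschitz and sum to zero, and $G$ is convex. Therefore
\[
\frac1N\sum_nG_n(\bar x_n)\ge G(\bar z)-\frac{\zeta\eta}J\|\lambda^J\|_N .
\]
Sum \eqref{eq:step} over the epoch and use the convexity of each $G_n$. Since $\zeta r-r^2/2\le\zeta^2/2$ for all $r$,
\[
J\,[G(\bar z)-G(u)]\le\frac{\eta\zeta^2}2+\frac{\|z^{\rm start}-u\|^2-\|z^{\rm end}-u\|^2}{2\eta}+\frac JT .
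\]
Replacing $G$ by $F^{(t_2)}$ costs at most $2J\Delta_I$. Now sum over the $m/w$ epochs. The distances telescope, and the first is at most $1$. Dividing by $Rm$ and using convexity once more proves the lemma.

\subsection{Proof of Lemma~\ref{lem:agd}}

Let $G_i$ be the global loss during exchange $i$. Let $x_i,z_i$ be the iterates after that exchange and $y_i$ its query point, and put $D_i=\|z_i-u\|^2$. Since $x_i-y_i=\theta(z_i-z_{i-1})$, smoothness and convexity give
\[
G_i(x_i)\le(1-\theta)G_i(x_{i-1})+\theta G_i(u)+\theta\ip{\nabla G_i(y_i)}{z_i-u}+\frac{\hat\beta\theta^2}2\|z_i-z_{i-1}\|^2 .
\]
The projection step and the bound $\|g-\nabla G_i(y_i)\|\le\nu$ give
\[
\ip{\nabla G_i(y_i)}{z_i-u}\le\frac{\hat\beta}i\big(D_{i-1}-D_i-\|z_i-z_{i-1}\|^2\big)+2\nu .
\]
Combine these inequalities, use $\theta\le2/i$, and multiply by $i(i+1)$. With $E_i=G_i(x_i)-G_i(u)$ and $G_0=G_1$, we obtain
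\[
i(i+1)E_i\le(i-1)i\,\big(E_{i-1}+2\|G_i-G_{i-1}\|_\infty\big)+2\hat\beta(D_{i-1}-D_i)+4i\nu .
\]
Summing up to $J=Rm$ yields $E_J\le2\hat\beta/J^2+2\Delta_I+2\nu$, and $2\nu\le1/T$.

\section{Multi-Scale Analysis -- Proofs of Lemma~\ref{lem:round} and Theorem~\ref{thm:upper}}\label{app:upper}

We omit the subscript $W$.

\subsection{Proof of Lemma~\ref{lem:round}}

The candidates of scale $m$ in round $t-1$ come from a window $I=[t_1,t_2]\subseteq[t-2m,t-2]$. We claim that one of them has error at most $4\rho(m)+2\Delta_I+5/T$ on $F^{(t_2)}$.

Let $\zeta'=\max\{\zeta,1/T\}$ and $\eta^*=\sqrt{w/m}/\zeta'$. The grid contains some $\eta\in(\eta^*/2,\eta^*]$. For it, the first two terms in Lemma~\ref{lem:admm} sum to at most $1.25\,\zeta'/(R\sqrt{wm})$. Since $w\ge\min\{m,W\}/2$, the claim follows when the second term in $\rho(m)$ is the smaller one.

Otherwise $\beta\le2RT^2$. With $\beta'=\max\{\beta,1/T\}$, the grid contains some $\hat\beta\in[\beta',2\beta')$, and Lemma~\ref{lem:agd} proves the claim.

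Passing from $F^{(t_2)}$ to $F^{(t-1)}$ adds at most $2\sum_{\tau=t_2+1}^{t-1}\Delta_\tau$ to the error. Selection by rounded reports adds at most $2/T$. Passing to $F^{(t)}$ adds at most $2\Delta_t$. This proves the lemma.

\subsection{Proof of Theorem~\ref{thm:upper}}

Call $m\in\mathcal M$ \emph{bad} for round $t$ if $t\le m+1$ or $V_t(m)>\rho(m)$. Each $\Delta_\tau$ occurs in $V_t(m)$ for at most $2m$ values of $t$. The number of rounds for which $m$ is bad is therefore at most
\[
\min\{T,\ 2m(L+1),\ 2m+2m\Delta/\rho(m)\}\le2\Psi(m)/\rho(m).
\]
The error in any round is at most $2$, so the first two rounds cost at most $4$. For $t\ge3$ we apply Lemma~\ref{lem:round}. Its terms $7/T$ cost at most $7$ in total, and we omit them in the three cases below.
\begin{itemize}
\item If no scale is bad, use the largest scale $M>T/2$. The error is at most $6\rho(M)$. Such rounds cost at most $6T\rho(M)\le12\Psi(M)$ in total.
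\item If the smallest bad scale is $m\ge2$, use $m/2$. The error is at most $6\rho(m/2)\le24\rho(m)$.
\item If scale $1$ is bad, use it anyway. The error is at most $4\rho(1)+\min\{2,2V_t(1)\}$. The second term sums over $t$ to at most $4\min\{L,\Delta\}$.
\end{itemize}
Multiplying by the numbers of bad rounds and summing proves the first inequality. The second follows from $|\mathcal M|\le1+\log_2T$.

\section{The Construction -- Proofs of Lemmas~\ref{lem:tree} and~\ref{lem:prop}}\label{app:construction}

\subsection{Proof of Lemma~\ref{lem:tree}}

We may assume that $\sum_ua_u^2=1$. The \emph{mass} of a node is the sum of the squared weights in its subtree. At each internal node, mark the edge to one child of largest mass. The marked edges partition the nodes into downward chains. The \emph{rank} of a chain is the number of unmarked edges above it.

Crossing an unmarked edge at least halves the mass. So a chain $H$ of rank $r$ has $m_H:=\sum_{u\in H}a_u^2\le2^{-r}$. The chains are disjoint, and hence $\sum_{H\text{ of rank }r}m_H^2\le2^{-r}$.

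Let $Z_H$ be the largest absolute value of $\sum s_ua_u$ over initial segments of $H$. Doob's $L^4$ inequality and the fourth moment of a sum of independent signs give
\[
\E Z_H^4\le(4/3)^4\cdot3m_H^2\le10m_H^2 .
\]
A root-to-leaf path meets at most one chain of each rank, and it meets that chain in an initial segment. The expectation in the lemma is thus at most
\[
\sum_{r\ge0}\E\max_{H\text{ of rank }r}Z_H\le\sum_{r\ge0}\Big(\sum_{H\text{ of rank }r}\E Z_H^4\Big)^{1/4}\le\sum_{r\ge0}(10\cdot2^{-r})^{1/4}<12 .
\]

\subsection{Proof of Lemma~\ref{lem:prop}}

Part (a) is the law of total expectation.

For (c), the stated conditioning forces $\xi_j=0$. The table $\pi_j$ then plays no role in deciding which leaves disobey, and the vectors $g_{\sigma,\omega}$ never depend on the tables.

For (e), the tables affect only the offsets in $\varphi_\sigma$, which lie in $[-4h,0]$. A uniform bound on the change survives maxima, minima and expectations.

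\emph{Part (d).} Each coefficient $\xi_{j+1}-\xi_j$ has absolute value at most $4$, and the vectors along a path are orthonormal. So $\|g_{\sigma,\omega}\|^2\le16/h^2$. The true leaf never disobeys, and hence
\[
f_\sigma(x)\ge\ip{g_{\sigma,v}}x-\frac{h^3}{128}\|g_{\sigma,v}\|^2\ge\ip{g_{\sigma,v}}x-\frac h8 .
\]
Since $\E_\sigma g_{\sigma,v}=-e_v$, we get $\Phi(x)\ge-3h/8$ whenever $\ip{e_v}x\le h/4$.

Now let $x^*=h\sum_{j=0}^\ell e_{v|j}$, which is a unit vector. For a leaf $\omega$, let $j$ be the first position where it differs from $v$, with $j=\ell+1$ if $\omega=v$. The coefficients of the shared prefixes telescope, so
\[
\ip{g_{\sigma,\omega}}{x^*}\le h(\xi_j-1)+4(\ell+1)\mu h=h\xi_j-\frac{7h}8 .
\]
Either $\xi_j=0$, or $\xi_j=4$ and $\omega$ disobeys. Thus $f_\sigma(x^*)\le\varphi_\sigma(x^*)\le-7h/8$ for every $\sigma$. This proves (d).

\emph{Part (b).} The function $f_\sigma$ is the Moreau envelope of a convex function, with parameter $h^3/64$. It is therefore convex with a $64h^{-3}$-Lipschitz gradient, and so are its averages. Its definition also gives
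\[
|f_\sigma(x)-f_\sigma(x')|\le\max_\omega|\ip{g_{\sigma,\omega}}{x-x'}| .
\]
Conditioning on one sign at most doubles the expectation of a nonnegative variable. So it suffices to prove, for every unit vector $y$, that
\begin{equation}\label{eq:lip}
\E_\sigma\max_\omega|\ip{g_{\sigma,\omega}}y|\le110\sqrt q .
\end{equation}

Let $y^j$ be the part of $y$ in block $j$. Call a node $u$ of length $j$ \emph{large} if $|\ip{e_u}y|>h\|y^j\|$. Put $a_u=\ip{e_u}y$ for large nodes and $a_u=0$ for the others. Along any path, the nodes that are not large contribute at most $4h\sum_j\|y^j\|\le4$ to $|\ip{g_{\sigma,\omega}}y|$.

Any collection of at most $2(\ell+1)$ node vectors in block $j$ has a Gram matrix of norm at most $1+2(\ell+1)\mu\le2$. Their squared inner products with $y$ therefore sum to at most $2\|y^j\|^2$. A collection of $2(\ell+1)$ large nodes would violate this bound. So the block has fewer large nodes than that, and the bound applies to all of them together. Hence $\sum_ua_u^2\le2$.

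By summation by parts, the large nodes contribute
\[
-a_\omega+\sum_{j=1}^\ell(\xi_j-1)\big(a_{\omega|(j-1)}-a_{\omega|j}\big).
\]
For level $j$ in stage $i$ we have $\xi_j-1=(-1)^j\sigma_{i-1}+(-1)^j\sigma_i+\sigma_{i-1}\sigma_i$. Expanding gives six signed path sums. Split each of them according to the residue of $j$ modulo $q$.

Within one residue class the stages are distinct, so the signs are independent and uniform. This includes the products $\sigma_{i-1}\sigma_i$. Lemma~\ref{lem:tree} thus applies to each class, with the weights outside that class set to zero. By Cauchy--Schwarz over the $q$ classes, each of the six sums has expected maximum absolute value at most $12\sqrt{2q}$. The left side of \eqref{eq:lip} is at most $4+\sqrt2+72\sqrt{2q}\le110\sqrt q$.

\section{Pointer Jumping -- Proof of Lemma~\ref{lem:pointer}}\label{app:pointer}

A \emph{history} of depth $j$ is a value of $(\pi_{\le j},M_{\le j})$. It determines a node of length $j$. Since $M_\ell$ does not use $\pi_\ell$, the set $Q$ is a function of the history of depth $\ell-1$.

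\emph{Copies.} For $0\le j<\ell$ we construct a random family $S_j=(H^\gamma)_{\gamma\in[k]^j}$ of histories, jointly with $\pi_{>j}$. It will satisfy
\begin{equation}\label{eq:law}
(H^\gamma,\pi_{>j})\ \text{ has the law of }\ \big((\pi_{\le j},M_{\le j}),\pi_{>j}\big)\quad\text{for every }\gamma\in[k]^j .
\end{equation}
The family $S_0$ contains the empty history. Given $(S_{j-1},\pi_{>j})$, draw $\pi_j^1,\dots,\pi_j^k$ independently from the conditional law of $\pi_j$. For $\gamma\in[k]^{j-1}$, compute the $j$th message $M_j^\gamma$ from $H^\gamma$ and $\pi_{>j}$. This is possible because that message does not use $\pi_j$. For $r\in[k]$, put
\[
H^{\gamma r}=(H^\gamma,\pi_j^r,M_j^\gamma).
\]
Each triple $(S_{j-1},\pi_j^r,\pi_{>j})$ has the law of $(S_{j-1},\pi_j,\pi_{>j})$, so \eqref{eq:law} is preserved.

\emph{Information.} Measure mutual information in nats. Put $I_j=I(S_j;\pi_{>j})$ and $D_j=I(\pi_j;S_{j-1},\pi_{>j})$. Since the tables are independent, the chain rule gives
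\[
I_{j-1}=I(S_{j-1};\pi_{>j})+D_j .
\]
Conditional independence of the copies gives
\[
I(\pi_j^1,\dots,\pi_j^k;\pi_{>j}\mid S_{j-1})\le k\,I(\pi_j;\pi_{>j}\mid S_{j-1})\le kD_j .
\]
The new messages have $k^{j-1}b$ bits in total. Therefore
\[
I_j\le I(S_{j-1};\pi_{>j})+kD_j+k^{j-1}b\le kI_{j-1}+k^{j-1}b .
\]
Since $I_0=0$, induction gives $I_j\le jk^{j-1}b$. In particular, for every $j\in[\ell]$,
\begin{equation}\label{eq:info}
D_j/k^{j-1}\le I_{j-1}/k^{j-1}\le\ell b/k .
\end{equation}

\emph{Distinct nodes.} Let $v^\gamma$ be the node determined by $H^\gamma$. Call the empty index \emph{fresh}. Call $\gamma r\in[k]^j$ fresh if $\gamma$ is fresh and $\pi_j^r(v^\gamma)\ne\pi_j^{r'}(v^\gamma)$ for all $r'<r$. Fresh indices of the same length have distinct nodes, and $S_j$ determines which indices in $[k]^j$ are fresh.

For $\gamma\in[k]^{j-1}$, let $P^\gamma$ be the law of $\pi_j(v^\gamma)$ given $(S_{j-1},\pi_{>j})$. Let $U$ be uniform on $[A]$. Relative entropy from a product measure is at least the sum of the relative entropies of the marginals. Hence
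\[
\E\sum_{\gamma\text{ fresh}}\mathrm{KL}(P^\gamma\|U)\le D_j .
\]
For a uniformly random $\gamma$, Pinsker's inequality, Jensen's inequality and \eqref{eq:info} give
\[
\E\big[\mathbf 1[\gamma\text{ fresh}]\,\mathrm{TV}(P^\gamma,U)\big]\le\sqrt{\ell b/(2k)} .
\]
Any set of at most $k$ symbols has $P^\gamma$-probability at most $k/A+\mathrm{TV}(P^\gamma,U)$.

\emph{Conclusion.} Put $\delta=k/A+\sqrt{\ell b/(2k)}$, and draw $\gamma\in[k]^{\ell-1}$ uniformly. For each $j<\ell$, the probability that the shortest non-fresh prefix of $\gamma$ has length $j$ is at most $\delta$. This follows by applying the last bound to the set of values taken by the earlier copies. Applying it with $j=\ell$ to the set $Q(H^\gamma)$ shows that
\[
\Pr[\gamma\text{ is fresh and }\pi_\ell(v^\gamma)\in Q(H^\gamma)]\le\delta .
\]
Thus $\Pr[\pi_\ell(v^\gamma)\in Q(H^\gamma)]\le\ell\delta$. By \eqref{eq:law}, the left side equals $\Pr[v_\ell\in Q]$.

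\section{Single Block Lower Bound -- Proof of Theorem~\ref{thm:block}}\label{app:block}

Use the construction of Section~\ref{sec:construction} with independent uniform tables and
\[
w=\min\{W,m\},\quad \ell=2Rm,\quad q=2Rw,\quad b=NB,\quad k=32\ell^3b,\quad A=8\ell k .
\]
The assumption on $d$ provides enough coordinates. Let
\[
\alpha=\min\Big\{\frac\zeta{440\sqrt q},\ \frac{\beta h^3}{64}\Big\}.
\]
Since $2Rm\le h^{-2}\le3Rm$, we have
\begin{equation}\label{eq:scale}
\rho_W(m)/1100\le\alpha h\le\rho_W(m)/4 .
\end{equation}

\emph{The block.} Choose $\lfloor N/2\rfloor$ clients of type $+$ and $\lfloor N/2\rfloor$ of type $-$. If a client is left over, it has loss zero. Round $s\in[m]$ of the block belongs to stage $i=\lceil s/w\rceil$. In that round, clients of type $\pm$ receive $\alpha\Phi_i^\pm$.

By Lemma~\ref{lem:prop}(b), all local losses are $\zeta/2$-Lipschitz with $\beta$-Lipschitz gradients. So Assumption~\ref{ass} holds. By Lemma~\ref{lem:prop}(a), the global loss is always $F=\vartheta\alpha\Phi$, where $\vartheta=2\lfloor N/2\rfloor/N\in[2/3,1]$. If $W\ge m$, there is only one stage. Part (a) of the theorem now follows from Lemma~\ref{lem:prop}(e) and \eqref{eq:scale}.

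\emph{The reduction.} Condition on the protocol's randomness and on everything before the block, including all earlier losses. Number the exchanges of the block $r=1,\dots,Rm$. Let $M_{2r}$ consist of the replies and new states of the type $-$ clients in exchange $r$. Let $M_{2r-1}$ consist of those of all other clients. Pad each message to $b$ bits. A message is a function of the messages from earlier exchanges and of the losses retained by its senders.

If exchange $r$ occurs in stage $i$, then levels $2r-1$ and $2r$ also belong to stage $i$. All retained losses from the block come from stages $i-1$ and $i$. By Lemma~\ref{lem:prop}(c), the losses of type $+$ do not depend on $\pi_{2r-1}$, and those of type $-$ do not depend on $\pi_{2r}$. The messages therefore satisfy the hypothesis of Lemma~\ref{lem:pointer}.

The server's model $x$ is a function of the messages. Put
\[
Q=\{a\in[A]:\ip{e_{(v|(\ell-1),\,a)}}x>h/4\}.
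\]
This set depends only on $x$ and $\pi_1,\dots,\pi_{\ell-1}$. If it is nonempty, the mean $\bar e$ of the corresponding vectors satisfies
\[
h^2/16<\|\bar e\|^2\le1/|Q|+\mu .
\]
Hence $|Q|<32(\ell+1)\le k$. Lemma~\ref{lem:pointer} gives $\Pr[v_\ell\in Q]\le\frac18+\frac18$.

With probability at least $3/4$ we thus have $\ip{e_v}x\le h/4$. By Lemma~\ref{lem:prop}(d) and \eqref{eq:scale},
\[
\E\big[F(x)-\min_\X F\big]\ge\frac34\cdot\frac23\cdot\frac{\alpha h}2\ge\frac{\rho_W(m)}{4400}.
\]

\section{Minimax Regret -- Proofs of Theorems~\ref{thm:minimax} and~\ref{thm:local} and the Corollaries}\label{app:minimax}

\subsection{Proof of Theorem~\ref{thm:minimax}}

The upper bound is Theorem~\ref{thm:upper}. For the lower bound, fix $m\in[T]$ and put
\[
K=\big\lfloor\min\{T/m,\ L+1,\ 1+\Delta/\rho_W(m)\}\big\rfloor\ge1 .
\]
Concatenate $K$ independent blocks from Theorem~\ref{thm:block}, and repeat the last losses in any remaining rounds. The global loss changes at most $K-1\le L$ times, with total drift at most $(K-1)\rho_W(m)\le\Delta$. The expected regret is at least
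\[
Km\rho_W(m)/4400\ge\Psi_W(m)/8800 .
\]
Some realization of the blocks has at least this expected regret.

For the other terms of $\mathcal R_W$, give all clients the loss $a\,s_t\ip ex$, where $e$ is a unit vector and $s_t$ is a uniform sign. With $a=1$ and a constant sign, the first round has expected regret $1$. If $L\ge1$, take $a=\min\{1,\Delta/(2L)\}$, draw independent signs in the first $L+1$ rounds, and keep the last sign afterwards. Both drift budgets are respected, and the expected regret is at least $\min\{L,\Delta/2\}$. The largest of the three lower bounds is at least $c\,\mathcal R_W$.

\subsection{Proof of Theorem~\ref{thm:local}}

Every $(R,W,B)$-protocol can be run with retention period $T$. By the last statement of Theorem~\ref{thm:block}(a), the instances just constructed for $W=T$ have local drift $(L,\Delta)$. This proves the lower bound.

For the upper bound, run Algorithm~\ref{alg:admm} with one epoch per window, but let each exchange use the current local losses. No retention is needed. Inequality \eqref{eq:step} holds for the current losses. Replacing them by $F_n^{(t_2)}$ adds at most $2\sum_{\tau=t_1+1}^{t_2}\Delta_\tau^{\rm loc}$ to its right side. The rest of the proof of Lemma~\ref{lem:admm} then applies with $G_n=F_n^{(t_2)}$ and $w=m$.

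Since $\Delta_t\le\Delta_t^{\rm loc}$, Lemma~\ref{lem:agd} also holds with local drift. Appendix~\ref{app:upper} now applies with $\rho_T$ and $\Delta_t^{\rm loc}$ in place of $\rho_W$ and $\Delta_t$.

\subsection{Proofs of the Corollaries}

In Corollary~\ref{cor:explicit}, $\rho(m)=2\max\{1/m,1/\sqrt{mW}\}$. The function $T\rho(m)$ decreases in $m$. The functions $g_1(m)=L'm\rho(m)$ and $g_2(m)=m\rho(m)+m\Delta$ do not decrease. Therefore
\[
\max_m\Psi_W(m)=\min_{i\in\{1,2\}}\max_m\min\{T\rho(m),g_i(m)\},
\]
as one sees by taking the larger of the two maximizers on the right.

For $i=1$ the curves cross at $m=T/L'$, where their value is of order $L'+\sqrt{L'T/W}$. For $i=2$, the inner minimum is within a factor two of $m\rho(m)+\min\{T\rho(m),m\Delta\}$. Its maximum is of order
\[
1+\sqrt{T/W}+\min\big\{T,\ \sqrt{\Delta T}+\Delta^{1/3}T^{2/3}W^{-1/3}\big\}.
\]
The cap at $T$ can be dropped, because the value for $i=1$ is $O(T)$. Also, $\min\{L,\Delta\}\le\min\{L',\sqrt{\Delta T}\}$. This gives \eqref{eq:explicit}.

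For $W=1$, doubling $m$ divides $T\rho(m)$ by $\sqrt2$ and multiplies each $g_i(m)$ by at least $\sqrt2$. The sum in Theorem~\ref{thm:upper} is then $O(\max_m\Psi_1(m))$, so no logarithm is lost. Finally, $L'\le\sqrt{L'T}$, and $\sqrt{\Delta T}\le\Delta^{1/3}T^{2/3}$ when $\Delta\le T$. When $\Delta>T$, the first entry of the minimum determines its order.

For Corollary~\ref{cor:rounds}, Theorem~\ref{thm:block} shows that $m$ rounds suffice only if $\rho_W(m)\le4400\epsilon$. Conversely, take $T$ of order $\epsilon^{-2}$. The proof of Lemma~\ref{lem:round} shows that a tuned base algorithm has error at most $4\rho_W(m)+5/T$ after $m\in\mathcal M$ rounds. Solving $\rho_W(m)=\Theta(\epsilon)$ for $m$ gives the stated expression.

\end{document}
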